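\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\orca}{\textsc{Orca}}
\newcommand{\dorca}{\textsc{D-Orca}}

\title{The Price of Derandomizing Online Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far adversarial online collaborative filtering without repetition can be derandomized. For an $M\times N$ preference matrix with $C$ distinct rows and $D$ distinct columns, the randomized algorithm of Pasteris et al.\ has regret $\cO(E(M+N))$, where $E=\min\{C,D\}$. We show that the minimax regret of deterministic learners is
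\[
\Theta\bigl(M\sqrt{N\ln C}+\sqrt{MNCE}+EN\ln M\bigr)
\]
whenever $2\le E\le\min\{M^{1/2-\varepsilon},\sqrt N\}$. Determinism is thus polynomially costly even with two clusters, and it breaks the symmetry between users and items. On an $n\times n$ matrix, $C$ user clusters give regret $n^{3/2}\sqrt{\ln C}$, whereas $D$ item clusters give $n^{3/2}\sqrt D$. Our lower bound extends to every budget of random bits. For a bounded number of clusters and $M\ge N$, the optimal regret with $b$ bits is $M+2^{-b/2}M\sqrt N$ up to one logarithmic factor. On $n\times n$ matrices, $\Theta(\log n)$ bits are necessary and sufficient to recover the randomized guarantee.
\end{abstract}

\noindent{\bf Keywords:} Collaborative Filtering, Biclustering, Lower Bounds, Derandomization.

\section{Introduction}

A recommender that may not show a user the same item twice must keep searching for new items that the user will like. It can share the cost of the search among users if their preferences are clustered. \citet{pasteris} made this precise in an adversarial model, where users arrive in any order and the $M\times N$ binary preference matrix has at most $C$ distinct rows and $D$ distinct columns. Their algorithm \orca\ has expected regret $\cO(E(M+N))$ against an oracle that knows the matrix, with $E=\min\{C,D\}$. They prove this optimal for $E\le\sqrt{\min\{M,N\}}$.

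\orca\ uses randomness in a single step: a user with no promising items left receives a uniformly random one. Its authors remark, without proof, that adversarial user sequences make randomization unavoidable. Yet the usual argument against deterministic learners needs unstructured losses, and here the matrix is fixed, noiseless and highly structured. Indeed, when $C=1$ a deterministic learner that tries each item once and then repeats the liked ones has regret at most $N$. We determine what the random step is worth once $C,D\ge 2$.

\medskip\noindent{\bf Our contributions.}
Our main result is a lower bound for learners that mix $K$ deterministic strategies (Theorem~\ref{t:lower}). For $K=1$ we match it up to a constant factor, simultaneously in $M,N,C$ and $D$, by a deterministic version of \orca\ that needs neither $C$ nor $D$ (Theorem~\ref{t:upper}). Table~\ref{tab} gives some special cases. The new hard instances allow the users to arrive in a round-robin order announced in advance, so the need for randomness comes from the matrix alone.

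\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Shape & Structure & Randomized & Deterministic\\
\midrule
$M=N=n$ & $C=D=2$ & $n$ & $n^{3/2}$\\
$M=N=n$ & $C$ user clusters, items unrestricted & $Cn$ & $n^{3/2}\sqrt{\ln C}$\\
$M=N=n$ & $D$ item clusters, users unrestricted & $Dn$ & $n^{3/2}\sqrt{D}$\\
$N\ge M^2$ & $C=D=2$ & $N$ & $N\ln M$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax regret under condition \eqref{range}. The randomized column is due to \citet{pasteris}.}\label{tab}
\end{table}

We then study intermediate budgets. For bounded $C$ and $M\ge N$, each random bit divides the optimal regret by $\sqrt2$ until about $\log_2N$ bits have been spent, up to an overall factor $\ln M$ (Theorem~\ref{t:trade}). For all parameters, $\cO(\log(MN))$ bits recover the bound of \orca\ (Theorem~\ref{t:log}).

\medskip\noindent{\bf Discussion and related work.}
The model, the levels and pools of our deterministic algorithm, the bound on the number of levels, and the idea of alternating two variants on mistakes all come from \citet{pasteris}. Other regret bounds for recommendation without repetition concern stochastic models \citep{ariu,bresler,karzand}. We know of no earlier bound for this problem in terms of the learner's randomness.

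The closest work on determinism concerns apple tasting \citep{helmbold}, where a label is seen only after a positive prediction. \citet{chase} give a deterministic learner with $\cO(\sqrt{T\ln n})$ mistakes in $T$ rounds, given $n\ge T$ experts of which one is perfect. \citet{devale} treat a learner that orders the instances itself. One can apply the former result here by feeding it the unprocessed entries of the current user's row until it predicts a like. This gives regret $\cO(\sqrt{MN(M\ln C+N\ln D+CD)})$ in exponential time. Our lower bound shows this to be tight when $M\ge N$ and $C\ge D$. Elsewhere it can be polynomially loose: it gives $n^{3/2}\sqrt C$ and $N\sqrt M$ in the second and fourth rows of Table~\ref{tab}. A bound of the shape $CN+M\sqrt{N\ln C}$ also appears for efficient prediction of binary relations with full feedback \citep{grs,gw}. There, unlike here, unlimited computation removes the square root.

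Our lower bounds find empty rectangles in a sparse bipartite graph, in the tradition of \citet{kst} and of the disperser lower bounds of \citet{rt}. Our random table is a variant of the probabilistic construction of dispersers \citep{sipser}. We reduce the number of seeds by the sampling argument of \citet{newman}. \citet{cosson} study budgets of random bits for metrical task systems.

\section{Preliminaries and Overview of Results}

\noindent{\bf The problem.}
There are $M$ users, $N$ items and an unknown matrix $L\in\{0,1\}^{M\times N}$. User $i$ \emph{likes} item $j$ if $L_{i,j}=1$. Users with equal rows form a \emph{type}, and items with equal columns form a \emph{class}. The matrix is \emph{$(C,D)$-biclustered} if it has at most $C$ types and $D$ classes. We assume throughout that $2\le D\le N$ and $2\le C\le\min\{M,2^D\}$; the upper limits exclude no matrix. We write $E=\min\{C,D\}$.

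On each trial a user arrives, and the learner shows it an item not shown to it before. The learner observes whether the user likes the item, and a dislike is a \emph{mistake}. No user arrives more than $N$ times. If user $i$ arrives $\omega_i$ times and likes $\xi_i$ items, the regret is
\[
R=\sum_{i\in[M]}R_i,\qquad R_i=\min\{\omega_i,\xi_i\}-\#\{\text{liked items shown to }i\}.
\]
This is the static-inventory regret of \citet{pasteris}, split by user. We use two immediate bounds:
\begin{equation}\label{basic}
R_i\le\#\{\text{mistakes on }i\},\qquad R_i\le\#\{\text{liked items never shown to }i\}.
\end{equation}

\noindent{\bf Limited randomness.}
A \emph{$K$-seed learner} draws one of $K$ deterministic strategies, from any distribution, and follows it. A learner that uses at most $b$ random bits is a $2^b$-seed learner. Let $R^*_K$ be the minimax expected regret of $K$-seed learners that know $M,N,C,D$. The maximum is over $(C,D)$-biclustered matrices and user sequences, both fixed before the seed is drawn. Define
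\[
\Phi_K=M\sqrt{\frac{N\ln C}{K}}+\sqrt{\frac{MNCE}{K}}+\frac{EN\ln M}{K}.
\]
Fix $\varepsilon\in(0,1/2)$ and consider the range
\begin{equation}\label{range}
E\le\min\{M^{1/2-\varepsilon},\sqrt N\}.
\end{equation}
In this range we prove that $R_K^*=\Omega(E(M+N)+\Phi_K)$ for all $K$, and that $R_1^*=\Theta(\Phi_1)$. Constants may depend on $\varepsilon$ when \eqref{range} is assumed, and are otherwise absolute. The only outside result in our proofs is Theorem~2 of \citet{pasteris}: if $2\le E\le\sqrt{\min\{M,N\}}$, then every randomized learner has expected regret $\Omega(E(M+N))$ on some $(C,D)$-biclustered matrix and user sequence.

\section{The Deterministic Case}

\subsection{The Algorithm \dorca}

A \emph{table} assigns to each user $i$ a permutation $\pi_i$ of the items, which will serve as its exploration order. Like \orca, our algorithm has a variant UC for user clusters and a variant IC for item clusters. Each variant builds its own list of \emph{levels}, initially empty. Level $\ell$ has a representative item $r_\ell$, a founder $u_\ell$, a pool $P_\ell$ of items, and a stack $B_\ell$ of items discarded from the pool. Its set of users is
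\[
U_\ell=\{i: L_{i,r_k}=L_{u_\ell,r_k}\ \forall k\le\ell\}\ \text{ in UC},\qquad U_\ell=\{i:L_{i,r_\ell}=1\}\ \text{ in IC}.
\]
An item already shown to a user is a \emph{known like} or a \emph{known dislike} of that user. To \emph{ask} an item means to look up the answer if it is known, and to recommend the item otherwise.

\begin{algorithm}[h]
\caption{One trial of a variant of \dorca, with user $i$.}\label{alg}
Repeatedly carry out the first applicable rule. Stop after completing a rule that makes a recommendation.
\begin{enumerate}
\item If some $r_\ell$ has not been shown to $i$, ask it.
\item If, for some $\ell$ with $i\in U_\ell$, the pool $P_\ell$ has an item that is not a known like of $i$, ask the \emph{smallest} such item. If $i$ dislikes it, move it from $P_\ell$ to the top of $B_\ell$.
\item (UC only.) If, for some $\ell$ with $i\in U_\ell$, the topmost item of $B_\ell$ that is not a known like of $i$ exists and has not been shown to $i$, ask it.
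\item Let $V=\bigcup_{\ell:\,i\in U_\ell}P_\ell$. Ask the first item $j$ of $\pi_i$ that is neither in $V$ nor a known dislike of $i$. If $i$ likes $j$, create a level with representative $j$, founder $i$, pool $[N]$ and empty stack.
\end{enumerate}
Ties between levels go to the smallest $\ell$.
\end{algorithm}

When Rule~1 does not apply, the learner knows which sets $U_\ell$ contain $i$. When Rule~4 is reached, $V$ consists of known likes, so any unshown item is a candidate for $j$. A step without a recommendation shrinks a pool or creates a level. As there are fewer than $2(M+N)$ levels (Lemma~\ref{l:levels}), each trial ends in polynomial time.

\dorca\ keeps one flag \emph{per user}. The flag says which variant serves that user, and it flips after each mistake on that user. The variants share the table and the known answers, and nothing else.

\subsection{Analysis}

\begin{theorem}\label{t:upper}
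With probability at least $1-e^{-M}$, a uniformly random table has the following property. For all $C,D$, all $(C,D)$-biclustered matrices and all user sequences, \dorca\ has regret
\[
R=\cO\bigl(\Phi_1+EM+E\ln E\,\sqrt{MN}\bigr).
\]
Under \eqref{range} this is $\cO(\Phi_1)$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{a:upper})]
Rules 1--3 make $\cO(E(M+N))$ mistakes. A user who misses $\cO(s)$ liked items has regret $\cO(s)$. For every other user we name a set of at least $s$ items that its exploration never reached. If these assignments of sets to users come from a family of size $e^Z$, a union bound over the family limits exploration to $\cO((M+Z)N/s)$ mistakes.

The difficulty is to keep $Z$ small, since the pools depend on the whole user sequence. In UC, Rule~3 lets a user recover everything that the pools gave to an earlier explorer of its type, so one set per type suffices. In IC, the order in Rule~2 makes each class leave each pool from left to right. The missed items are then unions of prefixes of classes, and the rounded prefix lengths change only $\cO(D^2\ln D)$ times.
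\end{proof}

No deterministic learner does better, and a few random bits help only gradually.

\begin{theorem}\label{t:lower}
Under \eqref{range}, $R^*_K=\Omega\bigl(E(M+N)+\Phi_K\bigr)$ for every $K\ge1$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{a:lower})]
Run all $K$ strategies on the zero matrix, with $s$ visits per user. We plant $\Omega(s)$ likes in a typical row, avoiding every entry that any strategy inspects. The three terms of $\Phi_K$ use three kinds of freedom: choosing the type of each user, choosing the $C\times D$ pattern, and choosing the class of each item.
\end{proof}

Attacking only the likeliest seed would give $R_1^*/K$. Hiding from all seeds at once gives the slower decay $1/\sqrt K$ in the first two terms.

\begin{corollary}\label{c:main}
Under \eqref{range}, $R_1^*=\Theta(\Phi_1)$. The same rate is minimax for learners with unlimited randomness if the environment may answer adaptively, subject to consistency with some $(C,D)$-biclustered matrix that it reveals at the end.
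\end{corollary}

\begin{proof}
The first claim combines the two theorems. For the second, Theorem~\ref{t:upper} covers every run. Conversely, the environment can answer ``dislike'' throughout and then apply the constructions of Appendix~\ref{a:lower}, with $K=1$, to the run that took place.
\end{proof}

\section{The Case of Few Random Bits}

\subsection{A Staged Algorithm}\label{s:staged}

To match the decay $1/\sqrt K$, we must keep the environment from attacking each seed separately through the user sequence. We therefore let users touch the shared state only on a few visits, which do not depend on the seed.

The algorithm takes $C$ and an integer $s\ge C$. The visits of each user are divided into stages $a=0,1,\dots$. Stage $a$ has $\sigma_a=2^as$ \emph{probe visits} followed by $C$ \emph{checkpoints}. The seed gives each user and stage $\sigma_a$ independent uniform items, called \emph{probes}. Users start \emph{active}, and an active user asks one probe on each probe visit. On any visit that calls for no new item, the user receives its smallest unshown item.

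The shared state has a list of \emph{pivot} items, initially empty. For each pattern of answers to the pivots it has a \emph{record} $z\in\{0,1,*\}^N$, initially all stars. Adding a pivot resets all records.

Consider a checkpoint of an active user $i$ who has not yet reported in its current stage $a$. If there is a pivot that $i$ has not asked at a checkpoint, it asks the oldest one. Otherwise it \emph{reports} its stage-$a$ probes to the record $z$ of its pattern, in one of two ways.
\begin{itemize}
\item \emph{Write.} If $z$ has more than $2\sigma_a$ stars, set $z_j=L_{i,j}$ for each probe $j$ with $z_j=*$. The user stays active.
\item \emph{Check.} Otherwise, if some probe $j$ has $z_j=1-L_{i,j}$, the first such probe becomes a pivot and $i$ is \emph{abandoned}. If there is none, $i$ \emph{retires} with a copy of $z$. From then on it is shown the items with $z_j\ne0$ before all others.
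\end{itemize}

\subsection{Analysis}

\begin{theorem}\label{t:trade}
For every $K\ge1$,
\[
R^*_K=\cO\Bigl(CM+C^2N\ln N+\sqrt{CMN(N+M\ln M\ln N)/K}\Bigr).
\]
In particular, for bounded $C$ and $M\ge N\ge 16$, the ratio of $R_K^*$ to $M+M\sqrt{N/K}$ is $\Omega(1)$ and $\cO(\ln M)$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{a:trade})]
Beyond $\cO(Ms+C^2N\ln N)$, the regret has an exponential tail at scale $N/s$. The variable that controls this tail depends on the user sequence only through the order of the checkpoints. We sample $K$ seeds, take a union bound over matrices and such orders, and optimize $s$.
\end{proof}

With a logarithmic number of bits, no loss remains for any $C$ and $D$. The proof is in Appendix~\ref{a:log}.

\begin{theorem}\label{t:log}
If $K\ge MN\ln(2M+2)$, there are $K$ tables such that \dorca, run with a uniformly random one of them, has expected regret $\cO(E(M+N))$ for all $C,D$.
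\end{theorem}

Conversely, for $M=N=n$ under \eqref{range}, Theorem~\ref{t:lower} shows that regret $\cO(En)$ requires $K=\Omega(n/E^2)$. The number of bits needed for the guarantee of \orca\ is therefore $\Theta(\log n)$. For any $N\ge M$, however large, the third term of $\Phi_K$ still demands $\log_2\ln M-\cO(1)$ bits.

\section{Conclusions and Limitations}

We have determined the deterministic minimax regret up to a constant factor, in nearly the whole range where \orca\ was shown to be optimal. The lower bounds carry over to the dynamic-inventory and perturbed models of \citet{pasteris}, since both contain the model studied here. Our upper bounds are proved only for a static inventory without perturbation. The tables are not explicit, although a random table satisfies Theorem~\ref{t:upper} with overwhelming probability. For intermediate $K$ we match Theorem~\ref{t:lower} only for bounded $C$ and $M\ge N$, and up to a factor $\ln M$. Whether $R_K^*=\Theta(E(M+N)+\Phi_K)$ throughout \eqref{range} remains open.

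\begin{thebibliography}{99}\small
\bibitem[Ariu et~al.(2020)]{ariu} K.~Ariu, N.~Ryu, S.-Y.~Yun, and A.~Prouti\`ere. Regret in online recommendation systems. \emph{NeurIPS}, 2020.
\bibitem[Bresler and Karzand(2021)]{bresler} G.~Bresler and M.~Karzand. Regret bounds and regimes of optimality for user-user and item-item collaborative filtering. \emph{IEEE Trans.\ Inf.\ Theory}, 2021.
\bibitem[Chase and Mehalel(2025)]{chase} Z.~Chase and I.~Mehalel. Deterministic apple tasting. \emph{COLT}, 2025.
\bibitem[Cosson and Massouli\'e(2024)]{cosson} R.~Cosson and L.~Massouli\'e. Barely random algorithms and collective metrical task systems. arXiv:2403.11267, 2024.
\bibitem[Devale et~al.(2026)]{devale} T.~Devale, R.~Phillips, and A.~Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.
\bibitem[Goldman et~al.(1993)]{grs} S.~Goldman, R.~Rivest, and R.~Schapire. Learning binary relations and total orders. \emph{SIAM J.\ Comput.}, 22(5), 1993.
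\bibitem[Goldman and Warmuth(1995)]{gw} S.~Goldman and M.~Warmuth. Learning binary relations using weighted majority voting. \emph{Machine Learning}, 20(3), 1995.
\bibitem[Helmbold et~al.(2000)]{helmbold} D.~Helmbold, N.~Littlestone, and P.~Long. Apple tasting. \emph{Information and Computation}, 161(2), 2000.
\bibitem[Karzand and Bresler(2025)]{karzand} M.~Karzand and G.~Bresler. Optimal sequential recommendations: Exploiting user and item structure. arXiv:2504.19476, 2025.
\bibitem[K\H{o}v\'ari et~al.(1954)]{kst} T.~K\H{o}v\'ari, V.~S\'os, and P.~Tur\'an. On a problem of K.~Zarankiewicz. \emph{Colloq.\ Math.}, 3, 1954.
\bibitem[Newman(1991)]{newman} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inf.\ Process.\ Lett.}, 39(2), 1991.
\bibitem[Pasteris et~al.(2024)]{pasteris} S.~Pasteris, F.~Vitale, M.~Herbster, C.~Gentile, and A.~Panisson. Adversarial online collaborative filtering. \emph{ALT}, 2024. arXiv:2302.05765.
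\bibitem[Radhakrishnan and Ta-Shma(2000)]{rt} J.~Radhakrishnan and A.~Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. \emph{SIAM J.\ Discrete Math.}, 13(1), 2000.
\bibitem[Sipser(1988)]{sipser} M.~Sipser. Expanders, randomness, or time versus space. \emph{J.\ Comput.\ Syst.\ Sci.}, 36(3), 1988.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{t:upper}}\label{a:upper}

Consider any table and any run of \dorca\ on a $(C,D)$-biclustered matrix. We analyze UC if $C\le D$, and IC otherwise. Rules, levels and pools refer to this variant, and $\Lambda$ is its number of levels. The bound on $\Lambda$ below follows the argument of \citet{pasteris}.

\begin{lemma}\label{l:levels}
We have $\Lambda\le 2C-1$ in UC and $\Lambda\le D$ in IC. Rules 1--3 make at most $\Lambda(2M+N)$ mistakes.
\end{lemma}

\begin{proof}
Let $\ell<\ell'$ and suppose $u_{\ell'}\in U_\ell$. When level $\ell'$ was created, $r_{\ell'}$ was outside $V$ and hence outside $P_\ell$. So some user of $U_\ell$ dislikes $r_{\ell'}$.

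In IC, if $r_\ell$ and $r_{\ell'}$ were in one class, then $u_{\ell'}$ would be in $U_\ell$ and all of $U_\ell$ would like $r_{\ell'}$. This contradicts the above, so $\Lambda\le D$.

In UC, if $U_\ell$ and $U_{\ell'}$ intersect, the definition gives $u_{\ell'}\in U_{\ell'}\subseteq U_\ell$. The inclusion is strict, since all of $U_{\ell'}$ likes $r_{\ell'}$. So the sets $U_\ell$ are distinct nonempty unions of types, and any two are nested or disjoint. Such a family has at most $2C-1$ members.

For each level, Rule~1 errs at most once per user and Rule~2 at most once per item. Suppose Rule~3 errs on user $i$ and item $j\in B_\ell$. At that moment the items above $j$ and the items of $P_\ell$ are all known likes of $i$. Later additions to $B_\ell$ come from $P_\ell$, so $j$ remains the topmost item that is not a known like. Hence Rule~3 never applies to $(i,\ell)$ again.
\end{proof}

Let $\tau_i$ be the number of Rule~4 mistakes on user $i$. If $\tau_i>0$, let $t_i$ be the moment of the last one, and let $V_i$ be the set $V$ at that moment. Let $X_i$ be the set of liked items of $i$ outside $V_i$, and let $H_i\subseteq X_i$ be the set of liked items not shown to $i$ by $t_i$. For nonempty $S\subseteq[N]$, let $f_i(S)$ be the first position of $\pi_i$ that holds an item of $S$.

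After a Rule~4 mistake at position $p$, each of the first $p$ items of $\pi_i$ has been shown, and is either disliked or in $V$. So successive mistakes occur at increasing positions, and the last one precedes all of $X_i$. Therefore
\begin{equation}\label{hit}
\tau_i\le f_i(S)\qquad\text{for every nonempty }S\subseteq X_i.
\end{equation}

Fix a power of two $s\in[1,N]$ and let $A=\{i:\tau_i>0,\ |H_i|\ge4s\}$. Because of the flags, the number of mistakes on a user is at most one plus twice the number made on it by our variant. Apply the second bound of \eqref{basic} to users with $\tau_i>0$ and $|H_i|<4s$, and the first bound to the rest. With Lemma~\ref{l:levels} this gives
\begin{equation}\label{split}
R\le\cO(E(M+N))+4sM+2\sum_{i\in A}\tau_i .
\end{equation}

A \emph{witness} is a tuple $W=(W_1,\dots,W_M)$ of item sets, each empty or of size at least $s$. It \emph{fits} the run if $\emptyset\ne W_i\subseteq X_i$ for all $i\in A$. Put $Z=M\ln C+CE+E^2\ln^2E$.

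\begin{lemma}\label{l:count}
There is a family $\cW$ of witnesses, depending only on $M,N,C,D,s$, such that every run is fitted by some member and $\ln|\cW|=\cO(Z+Es\ln(eN/s))$.
\end{lemma}

\begin{proof}
We set $W_i=\emptyset$ for $i\notin A$.

\emph{Variant UC ($E=C$).} For each type that meets $A$, let $i^*$ be its member in $A$ with the latest $t_{i^*}$, and choose $S\subseteq H_{i^*}$ of size $s$. We claim that $S\subseteq X_i$ for every $i\in A$ of this type. As $i$ and $i^*$ have the same row, it suffices to prove that all of $V_i$ has been shown to $i^*$ by $t_{i^*}$.

Let $\ell$ be a level present at $t_i$ with $i\in U_\ell$, and let $P$ be its pool at that moment. Then $i^*\in U_\ell$, and $i^*$ likes all of $P$. At $t_{i^*}$, the set $P$ consists of the current pool and a top segment of $B_\ell$. Rule~2 does not apply at that moment, so the current pool has been shown to $i^*$. If some item of the segment were unshown, the topmost such item would trigger Rule~3, which does not apply either. This proves the claim.

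Set $W_i=S$ for all $i\in A$ of this type. At most $(C+1)^M\binom Ns^C$ witnesses arise in this way.

\emph{Variant IC ($E=D<C$).} Let $Q_1,\dots,Q_D$ be the classes, some possibly empty, each listed in increasing order. When Rule~2 removes $j$ from a pool, the current user dislikes $j$ and likes every smaller item of that pool. So no smaller item of the class of $j$ remains there. Hence $Q_a\setminus P_\ell$ is always a prefix of $Q_a$. Its length $y_{a,\ell}$ starts at $0$ and grows in unit steps. For $i\in A$, the set $X_i$ is thus the union, over the classes $Q_a$ that $i$ likes, of the prefixes of length
\[
x_{i,a}=\min\bigl(\{|Q_a|\}\cup\{y_{a,\ell}: i\in U_\ell\}\bigr),
\]
where levels and lengths are taken at $t_i$.

Let $\rho(y)$ be the largest of $1,2,4,\dots$ in the interval $[s/D,\min\{y,s\}]$, and $0$ if there is none. The function $\rho$ is nondecreasing, so it commutes with minima. It takes at most $1+\log_2D$ positive values. Let $W_i\subseteq X_i$ be the union of the prefixes of length $\rho(x_{i,a})$ of the classes that $i$ likes.

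If one of these $x_{i,a}$ is at least $s$, then $|W_i|\ge s$. Otherwise each satisfies $x_{i,a}\le2\rho(x_{i,a})+2s/D$. Summing gives $4s\le|X_i|\le2|W_i|+2s$, and again $|W_i|\ge s$. So $W$ is a witness that fits the run. It is determined by the following data.
\begin{enumerate}
\item Which types like which classes. There are at most $2^{CD}$ choices.
\item The first $\min\{s,|Q_a|\}$ items of each class, which also determine $\rho(|Q_a|)$. There are at most $(eN/s)^{sD}$ choices.
\item The chronological list of the events ``a level is created with representative in $Q_a$'' and ``$\rho(y_{a,\ell})$ moves to its next value''. The list has length at most $m=D+D^2(1+\log_2D)$, over an alphabet of size $D+D^2$. There are $\exp(\cO(D^2\ln^2D))$ choices.
\item For each user, whether it is in $A$ and, if so, its type and the number of events before $t_i$. There are at most $(1+C(m+1))^M=\exp(\cO(M\ln C))$ choices.
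\end{enumerate}
Indeed, whether $i\in U_\ell$ depends only on the type of $i$ and the class of $r_\ell$, so these data give every $\rho(x_{i,a})$. Multiplying the four counts proves the lemma.
\end{proof}

Now draw the permutations $\pi_i$ independently and uniformly. If $|S|\ge s$, then $\Pr[f_i(S)>k]\le e^{-ks/N}$ for all integers $k\ge0$. So $f_i(S)-1$ is stochastically dominated by an exponential variable of rate $s/N$, and $\Ex\, e^{sf_i(S)/(2N)}\le2\sqrt e<e^2$. For a witness $W$, put $f(W)=\sum_{i:W_i\neq\emptyset}f_i(W_i)$. Independence and Markov's inequality give
\[
\Pr\bigl[f(W)\ge(2N/s)(2M+x)\bigr]\le e^{-x}.
\]
Take $x=M+\ln|\cW|+\ln(MN^2)$, and sum over $W\in\cW$ and the at most $MN^2$ triples $(C,D,s)$. With probability at least $1-e^{-M}$, none of these events occurs.

Fix such a table. By \eqref{hit}, a witness that fits a run has $\sum_{i\in A}\tau_i\le f(W)$. Since $\ln N\le s\ln(eN/s)$, inequality \eqref{split} and Lemma~\ref{l:count} give, for every run and every power of two $s\le N$,
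\[
R=\cO\bigl(E(M+N)+Ms+NZ/s+EN\ln(eN/s)\bigr).
\]
Let $s_0=\max\{1,N/M,\sqrt{NZ/M}\}$. If $s_0\le N/2$, take $s\in[s_0,2s_0]$. Otherwise use $R\le MN\le2Ms_0$. In both cases $R=\cO(EM+\sqrt{MNZ}+EN\ln M)$, which is the stated bound.

Under \eqref{range} we have $EM\le M\sqrt N$ and $E^2\ln E=\cO(M)$. So $EM$ and $E\ln E\sqrt{MN}$ are both $\cO(M\sqrt{N\ln C})$. \qed

\subsection{Proof of Theorem~\ref{t:lower}}\label{a:lower}

The bound $R_K^*=\Omega(E(M+N))$ is Theorem~2 of \citet{pasteris}. It remains to show that each term of $\Phi_K$ is either $\cO(E(M+N))$ or $\cO(R^*_K)$.

Fix a $K$-seed learner. Given $s\le N$, take any sequence in which every user appears exactly $s$ times, and run all $K$ strategies on the zero matrix. Let $G_i$ be the set of items shown to $i$ in at least one run, so that $|G_i|\le Ks$. Call $L$ \emph{hidden} if $L_{i,j}=0$ whenever $j\in G_i$. By induction on trials, each strategy behaves on a hidden matrix exactly as on the zero matrix. It finds no like, so with probability one
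\begin{equation}\label{hidden}
R=\sum_{i\in[M]}\min\{s,\xi_i\}.
\end{equation}

\noindent{\bf The first two terms.}
Let $w\ge1$ and $1\le d\le E$ be integers, and partition the users into groups of size at most $w$. Put $g=\lfloor\sqrt{N/(4wdK)}\rfloor$. If $g=0$, then $M\sqrt{Nd/(wK)}\le2Md=\cO(EM)$.

Otherwise take $s=dg$, and note that $s\le dg^2\le N/4$. Draw $dg$ items uniformly without replacement, and cut them into $d$ consecutive blocks of size $g$. A block is \emph{free} for a group if it avoids $G_i$ for all users $i$ of the group. These sets cover at most $wKs$ items. So, conditionally on the earlier blocks, a block fails to be free with probability at most
\[
g\cdot\frac{wKs}{N/2}\le\frac{2wKdg^2}{N}\le\frac12 .
\]
Let each user like exactly the items of the blocks that are free for its group. This matrix is hidden and has at most $d+1$ classes. Its number of types is at most $2^d$, and at most the number of groups. Also $\xi_i\le s$ and $\Ex\,\xi_i\ge s/2$. By \eqref{hidden}, some outcome has
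\[
R\ge\frac{Mdg}2\ge\frac M8\sqrt{\frac{Nd}{wK}} .
\]
We make two choices of $(w,d)$, both of which give $(C,D)$-biclustered matrices.
\begin{itemize}
\item Take $w=1$ and $d=\min\{\lfloor\log_2C\rfloor,D-1\}$. Since $C\le2^D$, we have $d\ge\frac12\log_2C$. This gives the term $M\sqrt{N\ln C/K}$.
\item Take at most $C$ groups, $w=\lceil M/C\rceil\le2M/C$ and $d=E-1\ge E/2$. This gives the term $\sqrt{MNCE/K}$.
\end{itemize}

\noindent{\bf The third term.}
We may assume that $M$ exceeds a constant depending on $\varepsilon$, since otherwise $EN\ln M=\cO(EN)$. Put $\lambda=\varepsilon E\log_4M$. By \eqref{range}, for large $M$,
\begin{equation}\label{large}
\lambda\ge E,\qquad 32\lambda^2\le M^{1-\varepsilon},\qquad 16E\le M .
\end{equation}
Take $s=\lfloor\lambda N/(2MK)\rfloor\le N$. If $s=0$, the third term is $\cO(M)$, so assume $s\ge1$. Call an item \emph{light} if it lies in at most $\lambda$ of the sets $G_i$. Since $\sum_i|G_i|\le\lambda N/2$, at least $N/2$ items are light.

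Colour all users and items independently and uniformly from $[E]$. Let $S_c$ be the set of light items of colour $c$ that lie in no $G_i$ with $i$ of colour $c$. For $c<E$, let the users of colour $c$ like exactly $S_c$. Users of colour $E$ like nothing. The sets $S_c$ are disjoint, so this matrix is $(E,E)$-biclustered. It is also hidden.

Fix $c<E$, and for a light item $j$ let $I_j$ indicate that $j\in S_c$. As $(1-1/E)^E\ge1/4$,
\[
\Ex I_j\ge\frac{(1-1/E)^\lambda}{E}\ge\frac{M^{-\varepsilon}}E,\qquad\text{so}\qquad\mu:=\Ex|S_c|\ge\frac{NM^{-\varepsilon}}{2E}.
\]
For $j'\ne j$, the variables $I_j$ and $I_{j'}$ are independent unless some $G_i$ contains both items. Each light $j$ has at most $\lambda Ks$ such partners $j'$. For each of them $\Ex[I_jI_{j'}]\le\Ex[I_j]/E$, because the colour of $j'$ is independent of $I_j$. With $v=\lambda Ks/E\ge s\ge1$, we get $\operatorname{Var}|S_c|\le\mu(1+v)\le2\mu v$.

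Moreover $v\le\lambda^2N/(2ME)$, so $\mu\ge32v$ by \eqref{large}. In particular $\mu/2\ge s$, and Chebyshev's inequality gives $\Pr[|S_c|<s]\le8v/\mu\le1/4$. By the same inequality, fewer than $M/(2E)$ users have colour $c$ with probability at most $4E/M\le1/4$. So with probability at least $1/2$, colour $c$ contributes at least $Ms/(2E)$ to \eqref{hidden}. Summing expectations over $c<E$, some outcome has
\[
R\ge\frac{(E-1)Ms}{4E}\ge\frac{Ms}8\ge\frac{\lambda N}{32K}=\Omega\Bigl(\frac{EN\ln M}K\Bigr).
\]
This completes the proof. \qed

\begin{remark}
The first construction does not need users who run out of liked items. Suppose $g\ge1$ and $d>8\ln M$, and use $s=\lceil dg/4\rceil$ visits per user instead. The number of free blocks of a group dominates a Binomial$(d,1/2)$ variable. By Hoeffding's inequality it is below $d/4$ with probability at most $e^{-d/8}<1/M$. So some outcome has $\xi_i\ge s$ for all $i$. On this instance the oracle never errs, the learner always errs, and the regret is $\Omega(M\sqrt{Nd/(wK)})$.
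\end{remark}

\subsection{Proof of Theorem~\ref{t:trade}}\label{a:trade}

\begin{lemma}\label{l:sample}
Let $\theta$ be a random seed. Suppose that $\Ex\, e^{\psi(x,\theta)}\le1$ for every $x$ in a set of size at most $\Gamma$. Then there are seeds $\theta_1,\dots,\theta_K$ with $\frac1K\sum_k\psi(x,\theta_k)\le(\ln\Gamma)/K$ for all $x$.
\end{lemma}

\begin{proof}
For independent seeds, $\sum_x\exp(\sum_k\psi(x,\theta_k))$ has expectation at most $\Gamma$. Take an outcome in which it is at most $\Gamma$.
\end{proof}

Consider the algorithm of Section~\ref{s:staged}. A new pivot $j$ separates the reporting user from the user who wrote $z_j$, and these two had the same pattern. So each pivot increases the number of patterns among the rows of $L$. Hence there are at most $C-1$ pivots, and at most $C^2$ records are ever used. It also follows that an active user reports in every stage that it completes.

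Let $Y$ be the total number of probes in writing reports. For a retired user $i$, let $h_i$ be the number of items $j$ with $z_j=1-L_{i,j}$ in its copy. Let $F$ be the sum of $h_i$ over retired users.

\medskip\noindent{\bf Regret in terms of $Y$ and $F$.}
Abandoned users contribute at most $CN$ in total. For any other user $i$, let $a$ be the last stage it begins while active. It has at most $\sum_{a'\le a}(\sigma_{a'}+C)\le4\sigma_a$ active visits, which bounds $R_i$ if it never retires.

Suppose it retires. If it is eventually shown all items with $z_j\neq0$, it misses at most $h_i$ likes. Otherwise its mistakes after retirement fall on stars or wrong entries, of which there are at most $2\sigma_a+h_i$. In both cases \eqref{basic} gives $R_i\le6\sigma_a+h_i$. Finally, either $\sigma_a=s$ or the user wrote $\sigma_a/2$ probes in the previous stage. Thus
\begin{equation}\label{YF}
R\le CN+6Ms+12(Y+F).
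\end{equation}

\noindent{\bf An exponential moment.}
Whether a visit is a checkpoint depends only on its index among that user's visits. Let $x$ consist of $L$ and the subsequence of the user sequence formed by all checkpoints, including those of inactive users. Given $x$, the shared state and the user and stage of the next report are determined by the probes of earlier reports. So $Y$ and $F$ are functions of $x$ and the seed, and we may expose the probes of each report when it is made.

In a writing report, expose and write the probes one at a time. Before each probe, the number $u$ of stars exceeds $\sigma_a\ge s$. Give a reward of $s/u$ if the probe hits a star, which has probability $u/N$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, the conditional expectation of $\exp(s/(2N)-\text{reward})$ is at most
\[
e^{s/(2N)}\Bigl(1-\frac uN\cdot\frac s{2u}\Bigr)\le1 .
\]
One record yields total reward at most $s\sum_{u\le N}1/u\le s\ln(eN)$.

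In a checking report against a record with $h$ wrong entries, the user retires with probability $q=(1-h/N)^{\sigma_a}\le e^{-hs/N}$. In that case $F$ grows by $h$. Otherwise give a reward of $1$. The corresponding conditional expectation is
\[
qe^{hs/(2N)}+(1-q)e^{-1}\le\sqrt q+(1-q)/2\le1 .
\]
So $\exp(s(Y+F)/(2N)-\text{total reward})$ evolves as a supermartingale started at $1$. The total reward is at most $C^2s\ln(eN)+C$, and therefore
\[
\Ex\exp\Bigl(\frac{s(Y+F)}{2N}-C^2s\ln(eN)-C\Bigr)\le1 .
\]

\noindent{\bf Choosing the seeds.}
Each user has at most $C(1+\log_2N)$ checkpoints. So $x$ takes at most
\[
\Gamma=C^M\,2^{CN}\,(M+1)^{MC(1+\log_2N)}
\]
values, and $\ln\Gamma=\cO(C(N+M\ln M\ln N))$. By Lemma~\ref{l:sample} and \eqref{YF}, there are $K$ seeds whose average regret on every instance is
\[
\cO\Bigl(Ms+C^2N\ln N+\frac{N\ln\Gamma}{sK}\Bigr).
\]
Taking $s=C+\lceil\sqrt{N\ln\Gamma/(MK)}\rceil$ proves the upper bound. For bounded $C$ and $M\ge N$ it is $\cO((M+M\sqrt{N/K})\ln M)$. The lower estimate is Theorem~\ref{t:lower}, applied to the subclass $C=D=2$ with $\varepsilon=1/4$. \qed

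\subsection{Proof of Theorem~\ref{t:log}}\label{a:log}

Fix a matrix and a user sequence, and let $C,D\ge2$ be the smallest values for which the matrix is $(C,D)$-biclustered. Choose the variant as in Appendix~\ref{a:upper}, so that $\Lambda\le2E$. Run \dorca\ with a uniformly random table, and expose each $\pi_i$ only as far as Rule~4 of either variant reads it. Between applications of Rule~4, every exposed item of $\pi_i$ has been shown to $i$.

Call an application of Rule~4 by our variant \emph{live} if it reaches an unexposed position while the user has an unshown like. That like is among the unexposed items. So, given the past, the first new position holds it with probability at least $1/N$, and in that case a level is created. Let $Y$ count the live applications. Since $e^{1/(2N)}(1-(1-e^{-1})/N)\le1$, the process $\exp(Y/(2N)-\Lambda)$ is a supermartingale. Hence $\Ex\exp(Y/(2N)-2E)\le1$.

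By \eqref{basic}, a user with $R_i>0$ always has an unshown like. A recommended item was previously unexposed, so every Rule~4 mistake of our variant on such a user is live. Lemma~\ref{l:levels} and the flags now give $R\le\cO(E(M+N))+2Y$.

There are at most $\Gamma=2^{MN}(M+1)^{MN}$ pairs of a matrix and a user sequence, and $K\ge\ln\Gamma$. By Lemma~\ref{l:sample}, there are $K$ tables over which the average of $Y$ is at most $2N(2E+1)$ for every such pair. \qed

\end{document}
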